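# Thompson Sampling for Hard Dynamic Pricing: Consistency and Tower-Type Learning Times

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how long Thompson sampling can take to learn the hard dynamic pricing game, a standard benchmark in stochastic partial monitoring. The TSPM algorithm performs well on this game in experiments, but no guarantee is known. We prove that its expected regret is sublinear for every price list and every buyer distribution. However, the time needed to reach average regret $\varepsilon$ can be a tower of exponentials whose height is linear in the number $M$ of prices. Writing $\log^{(k)}$ for the $k$-fold logarithm, the regret is always at most $T/(\log^{(M-3)}T)^{\Omega(1)}$. For suitable price lists it is at least $T/(\log^{(M/3-2)}T)^{O(1)}$ on an open set of buyer distributions with constant gaps. With the prices $1,\dots,5$ used in the experiments, the regret can already be $T^{1-o(1)}$.

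## 1 Introduction

In partial monitoring (PM), the feedback of an action need not reveal its loss. Bartók et al. (2011) divided finite stochastic PM games into trivial, easy, hard and hopeless games. In a hard game, comparing two good actions may require playing a third, bad one. The usual example is dynamic pricing, where a seller is charged for the surplus left to the buyer but sees only whether a sale occurred. Regret $O(T^{2/3})$ is attainable in this game for all buyer distributions (Cesa-Bianchi et al., 2006).

Vanchinathan et al. (2014) applied Thompson sampling (TS) to PM with an approximate posterior. Tsuchiya, Honda and Sugiyama (2020) introduced TSPM, which samples the posterior exactly, and proved logarithmic regret for a Gaussian model under strong local observability. They also found that TSPM does well on hard dynamic pricing, which they call *dp-hard*. They expected linear minimax regret on hard games in general, and conjectured sublinear regret on particular instances. Heuillet et al. (2024) note that the guarantees for TSPM remain confined to easy games.

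The closest negative result is due to Lattimore and Szepesvári (2019, Appendix G). For a suitable game and prior, TS never plays the only informative action and has linear regret. This cannot happen for TSPM in dp-hard, where every price has positive probability in every round. For bandits, Fan and Glynn (2021) showed that unlucky early data give optimized algorithms heavy-tailed regret, although the expectation stays logarithmic.

We ask how slow TS can be in a game that it always learns. We show that TSPM learns every instance of dp-hard, which is more than was conjectured. We then show that its worst-case learning time is a tower of exponentials of height $\Theta(M)$. The delay is caused by accurate data: knowing the demand at one price suppresses exploration at higher prices. Finally, we prove logarithmic regret for all the instances used in the original experiments. To our knowledge, these are the first regret bounds for TSPM on a hard game, and the first lower bounds of tower type for TS.

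## 2 Preliminaries

Fix prices $x_1<\dots<x_M$ and a penalty $c>0$. In round $t$ the seller chooses $i(t)\in[M]$, and the buyer's valuation index $j(t)$ is drawn independently from $p^*$. The seller observes $\mathbb 1[i(t)\le j(t)]$ and suffers $\ell_{i(t),j(t)}$, where
$$\ell_{i,j}=(x_j-x_i)\mathbb 1[i\le j]+c\,\mathbb 1[i>j].$$
Tsuchiya et al. (2020) take $x_k=k$. We allow any price list and refer to a price by its index.

We parametrize a distribution $p$ by its *demands* $s_k=\sum_{j\ge k}p_j$. Then $s_1=1$, and $s=(s_2,\dots,s_M)$ ranges over $D=\{1\ge s_2\ge\dots\ge s_M\ge0\}$. Put $\delta_k=(x_k-x_{k-1})/c$. Up to a term independent of $i$, the expected loss of price $i$ is $-c\,r_i(s)$, where
$$r_i(s)=s_i+\sum_{k=2}^i\delta_ks_k,\qquad r_k(s)-r_{k-1}(s)=(1+\delta_k)s_k-s_{k-1}.\tag{1}$$
Thus $r_i-r_j$ depends on exactly the demands from $i$ to $j$, whereas price $k$ gives observations of $s_k$ only.

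The *cell* $\mathcal C_i$ is the set of $s\in D$ at which $r_i$ is maximal. Every cell has nonempty interior, because price $i$ is strictly optimal when the valuation is surely $x_i$. The pseudo-regret is
$$\mathrm{Reg}(T)=c\sum_{t=1}^T\Big(\max_i r_i(s^*)-r_{i(t)}(s^*)\Big).$$

**Notation.** Let $N_k(t)$ be the number of plays of $k$ before round $t$. We generate the feedback in advance as a *tape*, which holds an independent i.i.d. Bernoulli$(s^*_k)$ sequence for each $k$. The mean of the first $n$ entries for price $k$ is $q_{k,n}$. The Bernoulli KL divergence is $\mathrm{kl}$, and $\log^{(0)}T=T$. A cube is a closed $\ell_\infty$ ball. The letters $C$ and $\kappa$ denote positive constants that may change between occurrences. They may depend on the instance and the algorithm's parameters, but not on time or on the tape.

## 3 The Sampling Distribution of TSPM

### 3.1 Comparison with a Product Measure

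TSPM first plays each price $n_0\ge1$ times. In each later round it draws $\tilde s(t)\in D$ by accept-reject sampling and plays the price of least expected loss under $\tilde s(t)$. The target and the proposal are
$$F_t(s)=\pi(s)\prod_{k\ge2}e^{-N_k(t)\,\mathrm{kl}(q_{k,N_k(t)},s_k)},\qquad G_t(s)=\pi(s)\prod_{k\ge2}e^{-N_k(t)(q_{k,N_k(t)}-s_k)^2}.$$
The prior $\pi$ is a truncated Gaussian. Our results hold for any prior density that is bounded above and away from zero on $D$.

The sampler has a parameter $R\in[0,1]$. The law $\Pi_t$ of its output has density proportional to $\min\{G_t,F_t/R\}$. Thus $R=1$ is exact TS, and $R=0$ samples from $G_t$ (TSPM-Gaussian).

Put $d=\mathrm{kl}$ if $R>0$, and $d(q,x)=(q-x)^2$ if $R=0$. Let $Q_{k,n}$ be the law on $[0,1]$ with density $f_{k,n}\propto e^{-n\,d(q_{k,n},\cdot)}$, and let $Q_t=\bigotimes_{k\ge2}Q_{k,N_k(t)}$. For $R>0$ we have $F_t\le\min\{G_t,F_t/R\}\le F_t/R$. Hence, for every $R$, there is a constant $\Lambda$ with
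$$\frac{\Pi_t(A)}{\Pi_t(A')}\le\Lambda\,\frac{Q_t(A)}{Q_t(A')}\tag{2}$$
for all $A,A'\subset D$ with $A'$ of positive volume. In particular, $Q_t(A)/\Lambda\le\Pi_t(A)\le\Lambda Q_t(A)/Q_t(D)$.

### 3.2 Propagation of Exploration

The following property holds for every history. It underlies both the upper bound and the tower lower bound.

**Proposition 1 (Reflection).** *Let $2\le k\le M$.*

1. *Replacing $s_k$ by $s_{k-1}-\delta_ks_k$ maps $\mathcal C_{k-1}$ into $\mathcal C_k$.*
2. *There is $\kappa_0\in(0,1)$ such that $\Pi_t(\mathcal C_k)\ge\kappa_0^{N_k(t)+1}\,\Pi_t(\mathcal C_{k-1})$ for all $t$.*

The proof is in Appendix A. Informally, $n$ plays of one price force $\Omega(\log n)$ plays of the next, however bad that price is.

## 4 Theoretical Analysis

### 4.1 Regret Upper Bound

**Theorem 2 (Consistency).** *Let $M\ge3$. For every price list, $c>0$, $p^*$ and $R\in[0,1]$, there is $\alpha>0$ such that*
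$$\mathbb E[\mathrm{Reg}(T)]=O\!\left(\frac{T}{(\log^{(M-3)}T)^{\alpha}}\right).$$

Ties and distributions without full support are allowed. The proof is in Appendix B.

### 4.2 Regret Lower Bounds

Our main result shows that linearly many iterations of the logarithm are needed.

**Theorem 3 (Tower lower bound).** *Let $c>0$, and let $M\ge9$ be a multiple of $3$. There are a list of $M$ prices and a nonempty open set $\mathcal O$ of buyer distributions with the following properties. On $\mathcal O$ the optimal price is unique, and every other price has gap at least $c/10$. For every $R\in(0,1]$ there is $C$ such that, for all sufficiently large $T$ and all $p^*\in\mathcal O$,*
$$\mathbb E[\mathrm{Reg}(T)]\ge\frac{T}{(\log^{(M/3-2)}T)^{C}}.$$

The proof is in Appendix C. The instance does not depend on $T$.

Let $T(\varepsilon)$ be the first horizon from which $\mathbb E[\mathrm{Reg}(T)]\le\varepsilon T$ always holds. On $\mathcal O$, for small $\varepsilon$, the two theorems give
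$$\exp^{(M/3-2)}(\varepsilon^{-\kappa})\le T(\varepsilon)\le\exp^{(M-3)}(\varepsilon^{-C}).$$

*Remark.* Since $\mathcal O$ has positive prior mass, the lower bound also holds for the Bayesian regret of exact TS under its own prior. The proof also covers warm starts. Give TSPM $m$ genuine observations at each of $M/3$ specified prices, and a suitable constant number at the others. Its expected regret then stays linear up to a horizon that is a tower of height $M/3-1$ in $\kappa m$.

Theorem 3 uses very unevenly spaced prices. Nearly linear regret also occurs in one of the games from the original experiments, with only the buyer distribution changed.

**Theorem 4 (Five integer prices).** *Let $M=5$, $x_k=k$, $c=2$ and $p^*=(0.10,0.44,0.04,0.10,0.32)$. For every $R\in[0,1]$ and all sufficiently large $T$,*
$$\mathbb E[\mathrm{Reg}(T)]\ge T\exp\big(-C(\log\log T)^2\big).$$

The proof is in Appendix D.

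### 4.3 Technical Difficulties of the Analysis

In the upper bound, some relevant prices may have far fewer than $\log T$ observations, so a union bound over time is too costly. We instead use an order-preserving contraction of $D$ to obtain posterior bounds that are uniform in time (Lemma 7).

The lower bounds rest on the monotonicity of demand. A bad price is tried only when its sampled demand is high. Accurate knowledge of the demand at a lower price caps that sample. In this way, $m$ observations can block exploration for $e^{\kappa m}$ rounds.

To iterate the effect, we arrange that a still lower price looks attractive during the delay. It collects exponentially many observations and supplies the next cap. The difficulty is that this cap is looser than the previous one. We therefore let one blocked price become available when the old cap expires. Its observations raise the demand that the remaining blocked prices need in order to look optimal, which makes the new cap effective (Lemma 8(iii)).

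## 5 The Benchmark Instances

The following condition explains why the experiments of Tsuchiya et al. (2020) show none of this behavior.

**Proposition 5.** *Suppose that $p^*$ has full support and a unique optimal price $i$. Suppose also that for no $j\ne i$ is there an $s\in\mathcal C_j$ with $s_i=s_i^*$ and $s_j=s_j^*$. Then $\mathbb E[\mathrm{Reg}(T)]=O(\log T)$ for every $R\in[0,1]$. For $x_k=k$, the second hypothesis holds if*
$$s_j^*<\Big(\frac{c}{c+1}\Big)^{j-i}s_i^*\quad(j>i),\qquad c\,s_j^*<(c+i-j)\,s_i^*\quad(j<i).$$

The proof is in Appendix E. Their six distributions, with $M=2,\dots,7$ and $c=2$, have optimal prices $1,1,2,2,3,3$. Substitution shows that all six satisfy these inequalities.

## 6 Conclusion and Discussion

TSPM learns every instance of hard dynamic pricing, but its worst-case learning time is a tower of height $\Theta(M)$. Even in the five-price benchmark, changing the buyer distribution moves its regret from $O(\log T)$ to $T^{1-o(1)}$.

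Three questions remain. The heights in Theorems 2 and 3 differ by a factor of about three. We have not shown that arbitrarily tall towers occur with equally spaced prices. Finally, the proof of Theorem 3 uses that $\mathrm{kl}(q,x)\to\infty$ as $x\to0$, so it does not cover $R=0$.

## A Preliminaries for Regret Analysis

### A.1 Basic Lemmas

Differentiating in the second argument shows that both choices of $d$ satisfy
$$d(q,x)-d(q,y)\ge(x-y)^2\qquad\text{if $y$ lies between $q$ and $x$.}\tag{3}$$
The integral $\int_0^1e^{-n\,d(q_{k,n},x)}dx$ lies in $[1/(n+1),1]$. For $d=\mathrm{kl}$ this follows from the beta integral, and the quadratic divergence is smaller than $\mathrm{kl}$. Therefore
$$e^{-n\,d(q_{k,n},x)}\le f_{k,n}(x)\le(n+1)\,e^{-n\,d(q_{k,n},x)}.\tag{4}$$
Price $k$ is played at most once at each value of its count. So for $g\ge0$, also conditionally on the tape and on an initial history,
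$$\mathbb E\Big[\sum_tg(N_k(t))\,\Pi_t(\mathcal C_k)\Big]\le\sum_ng(n).\tag{5}$$

**Lemma 6.** *Let $J=[y-2\epsilon,y+2\epsilon]\subset(0,1)$. Then $Q_{k,n}(J)\ge\kappa^{n+1}$. If $|q_{k,n}-y|\le\epsilon$, then also $Q_{k,n}(J^c)\le(n+1)e^{-n\epsilon^2}$ and $Q_{k,n}(J)\ge\kappa$.*

*Proof.* The first bound follows from (4), since $d$ is bounded on $[0,1]\times J$. The second follows from (3) and (4). For the third, use the first for small $n$ and the second for large $n$. ∎

For $\epsilon\in(0,1)$, let $\nu\ge1$ be the least integer such that $|q_{k,n}-s_k^*|\le\epsilon$ for all $k$ and all $n\ge\nu$. Hoeffding's inequality gives $\mathbb P\{\nu>x\}\le Ce^{-2\epsilon^2x}$.

**Lemma 7.** *There is $C_0\ge1$ such that, almost surely, for all $t$ and $k$,*
$$\Pi_t(\|s-s^*\|_\infty\le2\epsilon)\ge e^{-C_0\nu},\qquad\Pi_t(|s_k-s_k^*|\ge3\epsilon)\le e^{C_0\nu-\epsilon^2N_k(t)}.$$

*Proof.* Let $\psi$ be continuous and odd, with slope $1$ on $[-\epsilon,\epsilon]$ and slope $\epsilon$ elsewhere. Define $\Psi(s)_k=s_k^*+\psi(s_k-s_k^*)$. The value $a+\psi(x-a)$ is nondecreasing in both $a$ and $x$, and lies between them. Hence $\Psi$ maps $D$ injectively into $A=D\cap\{\|s-s^*\|_\infty\le2\epsilon\}$, with Jacobian at least $\epsilon^M$.

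Consider the effect of $\Psi$ on the $k$-th density factor of $Q_t$, and write $q=q_{k,N_k(t)}$.

- If $N_k(t)\ge\nu$, then $\Psi(s)_k$ lies between $q$ and $s_k$. By (3) the factor does not decrease. It is multiplied by at least $e^{\epsilon^2N_k(t)}$ when $|s_k-s_k^*|\ge3\epsilon$.
- If $N_k(t)<\nu$, convexity gives $d(q,\Psi(s)_k)\le d(q,s_k)+d(q,s_k^*)$. The last term is bounded by a constant, since $q=s_k^*$ almost surely when $s_k^*\in\{0,1\}$. So the factor is multiplied by at least $e^{-C\nu}$.

A change of variables gives $Q_t(A)\ge e^{-C\nu}Q_t(D)$. When $N_k(t)\ge\nu$, it also gives
$$Q_t(A)\ge e^{\epsilon^2N_k(t)-C\nu}\,Q_t\big(D\cap\{|s_k-s_k^*|\ge3\epsilon\}\big).$$
Now apply (2). The second claim is trivial when $N_k(t)<\nu$. ∎

### A.2 Proof of Proposition 1

Fix all coordinates except $s_k$, and suppose that the resulting fiber of $\mathcal C_{k-1}$ is nonempty. Put
$$V=\max_{j>k}\Big(s_j+\sum_{k<l\le j}\delta_ls_l\Big),$$
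with $V=s_{M+1}=0$ if $k=M$. Price $k-1$ is at least as good as every higher price exactly when $\delta_ks_k+\max\{s_k,V\}\le s_{k-1}$. Its comparison with lower prices does not involve $s_k$. The fiber is therefore $[s_{k+1},y]$, where $\delta_ky+\max\{y,V\}=s_{k-1}$.

Let $I=[\max\{y,V\},s_{k-1}]=[s_{k-1}-\delta_ky,\,s_{k-1}]$. For $s_k\in I$, the point lies in $D$ and satisfies $s_k\ge V$ and $(1+\delta_k)s_k\ge s_{k-1}$. So $I$ is contained in the fiber of $\mathcal C_k$, which proves part 1.

Put $\Gamma=1+\sum_l\delta_l$ and $\gamma=\delta_k/(4\Gamma)<1/e$. Since $V\le\Gamma s_{k+1}\le\Gamma y$, we have $s_{k-1}\le2\Gamma y$. The lower half of $I$ therefore has length $\delta_ky/2$ and lies in $[y,1-\gamma]$. For $x\le x'\le1-\gamma$, both choices of $d$ give $f_{k,n}(x')\ge\gamma^nf_{k,n}(x)$. Thus
$$Q_{k,n}(I)\ge\tfrac12\delta_k\gamma^n\,Q_{k,n}([s_{k+1},y]).$$
Integrating over the other coordinates and applying (2) proves part 2. ∎

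## B Proof of Theorem 2

Choose $\epsilon\in(0,1)$ with the following property. If $i$ is optimal, $j$ is suboptimal, and $|s_k-s_k^*|<3\epsilon$ for all $k$ from $i$ to $j$ inclusive, then $r_i(s)>r_j(s)$.

Choose $B\ge2$ such that $\sum_{0\le n<x}\kappa_0^{-n-1}\le e^{(B-1)x}$ for all $x\ge1$. Define
$$m=m_{M-1}=\frac{\log^{(M-2)}T}{4B},\qquad m_{k-1}=e^{Bm_k}\quad(2\le k\le M-1).$$
For large $T$, downward induction gives $m_k\le(\log^{(k-1)}T)^{1/4}$ for $k\le M-2$. In particular, $e^m\le m_1\le T^{1/4}$.

By Proposition 1 and (5), the expected number of plays of $k-1$ made while $N_k(t)<m_k$ is at most $n_0+e^{(B-1)m_k}$. By Markov's inequality, with probability at least $1-Ce^{-m}$,
$$N_{k-1}(t)\ge m_{k-1}\ \Longrightarrow\ N_k(t)\ge m_k\qquad\text{for all $t$ and }2\le k\le M-1.\tag{6}$$
Under (6), if two prices each have at least $m_1$ plays, then every price between them has at least $m$ plays.

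With probability at least $1-Ce^{-\kappa m}$, the tape satisfies $C_0\nu\le\epsilon^2m/2$. Fix such a tape. By Lemma 7, each sampling round selects an optimal price with probability at least $e^{-m}$. The expected time until some optimal price has $m_1$ plays is therefore $O(m_1e^m)=O(\sqrt T)$.

After that time, suppose that (6) holds and that a suboptimal $j$ with $N_j(t)\ge m_1$ is played. Then some $k$ has both $N_k(t)\ge m$ and $|\tilde s_k(t)-s_k^*|\ge3\epsilon$. By Lemma 7, the latter event has probability at most $Me^{-\epsilon^2m/2}$ in each round. There are only $O(m_1)$ plays of prices whose count is below $m_1$.

Adding these terms and the contributions of the two exceptional events gives
$$\mathbb E[\mathrm{Reg}(T)]=O\big(\sqrt T+Te^{-\kappa m}\big).$$
Since $e^{-\kappa m}=(\log^{(M-3)}T)^{-\kappa/(4B)}$, the theorem follows. ∎

## C Proof of Theorem 3

### C.1 Construction

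Write $M=3h+3$. Name the prices, in increasing order,
$$1=a_{h+1},\ z_h,\ a_h,\ \dots,\ z_1,\ a_1,\ v_{h+1},\ v_h,\ \dots,\ v_1,\ M.$$
Observations at $a_j$ will block $v_{j+1}$. Uncertainty about the $z_j$ will allow several of the $a_j$ to be played often in the same period.

We define a reference point $s^\circ$ with coordinates $w_j$ at $a_j$, $u_j$ at $z_j$, $\sigma_j$ at $v_j$, and $\sigma_0$ at $M$. Start with $w_{h+1}=1$, $\sigma_{h+1}=1/5$ and $b_{h+1}=1/10$. For $j=h,\dots,1$ in turn:

1. Put $\beta_j=b_{j+1}/10$, $K_j=100/\beta_j^2$ and $u_j=(w_{j+1}-\beta_j/4)/(1+\beta_j)$.
2. Choose $\eta_j\in(0,\beta_j/10)$ with $K_j\,\mathrm{kl}(u_j,u_j+\eta_j)<1/(4h)$.
3. Put $g_j=\beta_j\eta_j/2$, $w_j=(u_j+\beta_j/4-g_j)/(1+\beta_j)$ and $\sigma_j=g_j/(2h+3)$.
4. Choose $b_j\in(0,\sigma_j)$ with $\mathrm{kl}(\sigma_j,b_j)>\mathrm{kl}(\sigma_j,u_h)+1$.

Finally, put $g_0=b_1/10$, $\sigma_0=g_0/(2h+3)$ and $W=w_1-g_0$. The price list is given by
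$$\delta_{z_j}=\delta_{a_j}=\beta_j\ \ (j\le h),\qquad\delta_{v_j}=1\ \ (j\le h+1),\qquad\delta_M=W/\sigma_0-1.$$

We have $w_{j+1}-w_j\le3\beta_j$ and $b_j<\beta_j$. Induction from $j=1$ gives
$$w_j-W\le b_j/2\qquad(1\le j\le h+1).\tag{7}$$
In particular $W\ge0.95$. Also $w_{j+1}>u_j>w_j$ and $\sigma_{j+1}>\sigma_j$, so $s^\circ$ is interior to $D$. By (1), at $s^\circ$,
$$r_{z_j}-r_{a_{j+1}}=-\frac{\beta_j}4,\qquad r_{a_j}-r_{a_{j+1}}=-g_j,\qquad r_M-r_{a_1}=\sum_{i=1}^{h+1}\sigma_i-g_0,\qquad r_M-r_{v_j}\ge W-\sigma_j.$$
Since $\sum_{j=0}^hg_j<1/10$, the value $r_M$ exceeds every other $r_k$ by more than $1/10$.

For $1\le j\le h+1$, obtain $y^j$ from $s^\circ$ by two changes. Add $\eta_i$ to coordinate $z_i$ for $j\le i\le h$. Lower the coordinates $v_j,\dots,v_{h+1}$ to values in $(\sigma_{j-1},2\sigma_{j-1})$, keeping their strict order.

At $y^j$ we still have $r_{z_i}<r_{a_{i+1}}$ and $r_{v_i}<r_M$ for all $i$. The first of these also shows that the coordinates remain strictly decreasing. The difference $r_{a_i}-r_{a_{i+1}}$ equals $g_i$ for $i\ge j$ and $-g_i$ for $i<j$. Moreover,
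$$r_{a_j}-r_M\ge g_0+\dots+g_{j-1}-2(h+1)\sigma_{j-1}>0.$$
Hence $y^j$ is interior to $\mathcal C_{a_j}$.

By continuity, we can fix $\epsilon>0$ satisfying the following conditions.

- **(E1)** The cubes of radius $2\epsilon$ around $s^\circ$ and each $y^j$ lie in the interiors of $\mathcal C_M$ and $\mathcal C_{a_j}$, respectively. All gaps exceed $c/10$ on the first cube.
- **(E2)** For $j\le h$, if $|q-u_j|\le\epsilon$ and $|x-u_j-\eta_j|\le2\epsilon$, then $K_j\,\mathrm{kl}(q,x)\le1/(4h)$.
- **(E3)** For $1\le j\le h$, if $|q-\sigma_j|\le\epsilon$, then $b_j<q<1/4$ and $\mathrm{kl}(q,b_j)\ge\mathrm{kl}(q,u_h)+1$.
- **(E4)** $\epsilon\le\beta_1/100$, $\ w_h+2\epsilon\le u_h$, and $2\epsilon(2+\delta_M)\le b_1/2$.

Let $\mathcal O=\{\|s^*-s^\circ\|_\infty<\epsilon/2\}$. Call a tape *good* if $|q_{k,n}-s_k^\circ|\le\epsilon$ for all $k$ and all $n\ge n_1$. Fix $n_1\ge n_0$ so large that the tape is good with probability at least $1/2$ throughout $\mathcal O$, and
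$$h\Lambda\sum_{n\ge n_1}e^{-n}\le\frac14.\tag{8}$$
We condition on a good tape. All constants below are uniform over $\mathcal O$.

### C.2 Selection Probabilities

For $1\le j\le h$, define
$$\mathcal E_j=\big\{s\in\mathcal C_{v_{j+1}}:\ \tfrac12\le s_{v_{j+1}}\le u_h,\ s_{v_j}\le b_j\big\}.$$

**Lemma 8.** *Suppose that all counts in round $t$ are at least $n_1$.*

*(i) $Q_t(D)\ge\kappa$ and $\Pi_t(\mathcal C_M)\ge\kappa$.*

*(ii) Let $1\le j\le h+1$. If $N_{v_i}(t)=n_1$ for all $i\ge j$, then*
$$\Pi_t(\mathcal C_{a_j})\ge\kappa\exp\Big(-\sum_{i=j}^h\frac{N_{z_i}(t)}{4hK_i}\Big).$$

*(iii) $\Pi_t(\mathcal E_j)\le\Lambda e^{-N_{v_j}(t)}\,\Pi_t(\mathcal C_{v_j})$ for $1\le j\le h$.*

*Proof.* For (i), apply Lemma 6 and (2) to the cube around $s^\circ$.

For (ii), use the cube around $y^j$. Each unchanged coordinate contributes a constant factor by Lemma 6. So does each lowered coordinate, because its count is $n_1$. By (4) and (E2), a raised coordinate $z_i$ contributes at least $4\epsilon\exp(-N_{z_i}(t)/(4hK_i))$.

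For (iii), replace $s_{v_j}$ by $s_{v_{j+1}}-s_{v_j}$. This map is injective and preserves volume, and it sends $\mathcal E_j$ into $\mathcal C_{v_j}$ by Proposition 1. It moves coordinate $v_j$ from $[0,b_j]$ into $[1/4,u_h]$. By (E3), the density of $Q_t$ is multiplied by at least $e^{N_{v_j}(t)}$. Apply (2). ∎

### C.3 The Initial History

Let $m$ be a large integer. Prescribe the following plays after the initialization. First bring every count to $n_1$. Then bring the counts of $a_1,\dots,a_h,M$ to $m$. This history ends in a round $t_0=\Theta(m)$.

Each prescribed play has probability at least $\kappa$. In the first part this follows from Lemma 6, since every cell contains a cube. In the second part it follows from Lemma 8(i) and (ii). The history therefore has probability at least $e^{-Cm}$.

Condition on this history, and consider three events, each required for all $t>t_0$.

- **(G1)** $N_k(t)\,(\tilde s_k(t)-q_{k,N_k(t)})^2\le3\log t$ for all $k\ge2$.
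- **(G2)** $\tilde s(t)\notin\mathcal E_1\cup\dots\cup\mathcal E_h$.
- **(G3)** $N_k(t)\ge\frac12\sum_{t_0<t'<t}\Pi_{t'}(\mathcal C_k)$ for $k\in\{a_1,\dots,a_h,M\}$.

By (2)–(4) and Lemma 8(i), (G1) fails with probability at most $C\sum_{t>t_0}t^{-2}$. By Lemma 8(iii), (5) and (8), (G2) fails with probability at most $1/4$. For (G3), the process
$$\exp\sum_{t_0<t'<t}\Big(\tfrac12\Pi_{t'}(\mathcal C_k)-\mathbb 1[i(t')=k]\Big)$$
is a nonnegative supermartingale starting at $1$. Failure requires it to exceed $e^m$ for some $k$, which has probability at most $Me^{-m}$ by Ville's inequality. For large $m$, all three events hold with probability at least $1/2$.

### C.4 The Successive Delays

Put $\theta=3/\epsilon^2$, $T_0=m^2$ and $T_j=\exp(\sqrt{T_{j-1}}/\theta)$. For large $m$ we have $t_0<T_0<\dots<T_h$.

**Lemma 9.** *Suppose that $m$ is sufficiently large and (G1)–(G3) hold. For $1\le j\le h$ and $t_0<t\le T_j$,*
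$$N_{v_{j+1}}(t)=n_1,\qquad N_{z_j}(t)\le K_j\log t.\tag{9}$$

*Proof.* We use induction on $t$, for all $j$ simultaneously. The claim holds at $t_0+1$. Assume that it holds through round $t$, and fix $j$ with $t\le T_j$. We show that the play in round $t$ preserves (9).

We first prove that
$$N_k(t)\ge\theta\log t\qquad\text{for }k\in\{a_j,\dots,a_h,M\}.\tag{10}$$
For $j\le i\le h$, put $\tau=\min\{t,T_{i-1}\}$. If $\tau\le m^2$, then $N_{a_i}(t)\ge m\ge\sqrt\tau$. Otherwise $i\ge2$, and in every round $t'\in(t_0,\tau)$ the induction hypothesis holds for all indices at least $i-1$. Lemma 8(ii) then gives $\Pi_{t'}(\mathcal C_{a_i})\ge\kappa\tau^{-1/4}$. By (G3),
$$N_{a_i}(t)\ge\tfrac\kappa2(\tau-t_0-1)\,\tau^{-1/4}\ge\sqrt\tau.$$
Both $\sqrt t$ and $\sqrt{T_{i-1}}=\theta\log T_i$ are at least $\theta\log t$, so (10) holds for $a_i$. For $M$, argue in the same way with $\tau=t$ and Lemma 8(i).

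By (10), (G1) and goodness of the tape, $|\tilde s_k(t)-s_k^\circ|\le2\epsilon$ for $k\in\{a_j,a_{j+1},M\}$. This is trivial for $a_{h+1}=1$.

Suppose that $z_j$ is played. Then $(1+\beta_j)\tilde s_{z_j}\ge\tilde s_{a_{j+1}}\ge w_{j+1}-2\epsilon$. By (E4), $\tilde s_{z_j}$ exceeds its empirical mean by at least $\beta_j/5$. Now (G1) gives $N_{z_j}(t)\le75\beta_j^{-2}\log t$, so $N_{z_j}(t+1)\le K_j\log t$.

Suppose that $v_{j+1}$ is played. Monotonicity of $\tilde s$ and the inequality $r_{v_{j+1}}(\tilde s)\ge r_M(\tilde s)$ give
$$w_j+2\epsilon\ \ge\ \tilde s_{v_{j+1}}\ \ge\ \tilde s_{v_j}+(1+\delta_M)\tilde s_M\ \ge\ \tilde s_{v_j}+W-2\epsilon(1+\delta_M).$$
By (7) and (E4), $\tilde s_{v_j}\le b_j$ and $\frac12\le\tilde s_{v_{j+1}}\le u_h$. Thus $\tilde s(t)\in\mathcal E_j$, contrary to (G2). ∎

*Proof of Theorem 3.* Take $m=\lceil4\theta\log^{(h)}T\rceil$. For large $T$, induction gives $T_j\ge(\log^{(h-j)}T)^4$ for $1\le j\le h$. In particular $T_h\ge T$.

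With probability at least $e^{-Cm}/4$, the tape is good, the prescribed history occurs, and (G1)–(G3) hold. On this event, Lemma 9 gives $N_{v_{h+1}}(t)=n_1$ for $t_0<t\le T$. Lemma 8(ii) with $j=h+1$ then gives $\Pi_t(\mathcal C_1)\ge\kappa$. Therefore
$$\mathbb E[\mathrm{Reg}(T)]\ge\frac c{10}\sum_{t_0<t\le T}\mathbb E[\Pi_t(\mathcal C_1)]\ge\kappa\,(T-t_0)\,e^{-Cm}\ge\frac{T}{(\log^{(h-1)}T)^{C}}.$$
Since $h-1=M/3-2$, this is the claim. ∎

## D Proof of Theorem 4

We use four points with the same value of $s_3$.

| Point | $(s_2,s_3,s_4,s_5)$ | $(2r_1,\dots,2r_5)$ | Optimal price |
|---|---|---|---|
| $s^*$ | $(.90,.46,.42,.32)$ | $(2,\ 2.70,\ 2.28,\ 2.62,\ 2.74)$ | 5 |
| $y^2$ | $(.90,.46,.34,.32)$ | $(2,\ 2.70,\ 2.28,\ 2.38,\ 2.66)$ | 2 |
| $y^3$ | $(.65,.46,.20,.10)$ | $(2,\ 1.95,\ 2.03,\ 1.71,\ 1.61)$ | 3 |
| $y^4$ | $(.60,.46,.45,.10)$ | $(2,\ 1.80,\ 1.98,\ 2.41,\ 1.81)$ | 4 |

Take $\epsilon=10^{-3}$. The cube of radius $2\epsilon$ around each point is interior to the indicated cell. The last row shows that knowing $s_3$ alone does not block price 4, so we will also make $s_5$ well known. Put
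$$m=\lceil2\epsilon^{-2}\log T\rceil,\qquad\lambda_1=\lceil2\epsilon^{-2}\log m\rceil,\qquad\lambda_2=2\lambda_1/\epsilon,\qquad\lambda_3=\lceil3C_0\lambda_2/\epsilon^2\rceil.$$

Consider tapes satisfying three conditions:

- $|q_{k,\lambda_1}-y_k^3|\le\epsilon$ for $k=2,4,5$;
- $|q_{3,n}-s_3^*|\le\epsilon$ for all $n\ge\lambda_1$;
- $\nu\le\lambda_2$.

Such tapes have probability at least $e^{-C\lambda_1}$. Indeed, prescribe the first $\lambda_1$ entries for prices 2, 4 and 5. They change each mean of at least $\lambda_2$ entries by at most $\epsilon/2$, and Hoeffding's inequality handles the other entries.

Fix such a tape, and prescribe a history in three steps.

1. Bring all counts to $\lambda_1$. By Lemma 6, this has probability at least $e^{-C\lambda_1^2}$.
2. Bring $N_3$ to $m$. Lemma 6 and (2), applied to the cube around $y^3$, give $\Pi_t(D\setminus\mathcal C_3)\le C\lambda_1/m^2$ throughout this step. It thus has probability at least $1/2$.
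3. Bring $N_5$ to $\lambda_3$. By Lemma 7, $\Pi_t(\mathcal C_5)\ge e^{-C_0\lambda_2}$ in every round, so this has probability at least $e^{-C\lambda_1^2}$.

Playing price 4 requires $2\tilde s_3\ge2\tilde s_4\ge3\tilde s_5$. Since $3s_5^*-2s_3^*=0.04>15\epsilon$, coordinate 3 or 5 must then deviate from $s^*$ by at least $3\epsilon$. Apply Lemma 7, and for coordinate 5 use $1\le e^{C_0\lambda_2}\Pi_t(\mathcal C_5)$ and (5). The expected number of further plays of price 4 up to round $T$ is at most
$$Te^{C_0\lambda_2-\epsilon^2m}+e^{2C_0\lambda_2}\sum_{n\ge\lambda_3}e^{-\epsilon^2n}=o(1).$$
So, with conditional probability at least $1/2$, $N_4(t)=\lambda_1$ through round $T$.

The point $y^2$ differs from $s^*$ only in coordinate 4. Each other coordinate has either a count below $\lambda_2$ or an $\epsilon$-accurate mean. While $N_4(t)=\lambda_1$, Lemma 6 therefore gives $\Pi_t(\mathcal C_2)\ge e^{-C\lambda_1}$.

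Price 2 is suboptimal, and the prescribed history has length $O(\log T)$. Hence $\mathbb E[\mathrm{Reg}(T)]\ge Te^{-C\lambda_1^2}$, where $\lambda_1=O(\log\log T)$. ∎

## E Proof of Proposition 5

We use the inverse-probability argument of Agrawal and Goyal (2013), in a product form similar to that of Wang and Chen (2018).

Let $U_k=[s_k^*-2\epsilon,s_k^*+2\epsilon]$. By compactness, we can choose $\epsilon$ so that $U=\prod_{k\ge2}U_k$ is interior to $\mathcal C_i$, and no $s\in\mathcal C_j$ with $j\ne i$ has both $s_i\in U_i$ and $s_j\in U_j$. Put $X_{k,n}=1/Q_{k,n}(U_k)-1$ for $k\ge2$, and $X_{1,n}=0$.

We claim that $\mathbb E X_{k,n}\le Ce^{-\kappa n}$. When $|q_{k,n}-s_k^*|\le\epsilon$, Lemma 6 gives this bound. Any other value $q$ of $q_{k,n}$ has probability at most $e^{-n\,\mathrm{kl}(q,s_k^*)}$. Consider the points between $q$ and $s_k^*$ whose distance from $s_k^*$ lies in $[\epsilon/2,\epsilon]$. By (3), (4) and $d\le\mathrm{kl}$, they give
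$$Q_{k,n}(U_k)\ge\tfrac\epsilon2\exp\big(-n\,\mathrm{kl}(q,s_k^*)+n\epsilon^2/4\big).$$
Summing over at most $n+1$ values of $q$ proves the claim.

The variables $Z_k=1+\sum_{n\ge1}X_{k,n}$ are thus integrable, and they are independent. Applying (2) with $A'=U$ gives
$$\Pi_t(s_k\notin U_k)\le\Lambda\,X_{k,N_k(t)}\,\Pi_t(\mathcal C_i)\prod_{l\ne k}Z_l.$$
For $k=i$, (5) shows that the expected number of rounds with $\tilde s_i\notin U_i$ is finite. For $k=j\ne i$, the expected number of rounds up to $T$ with $\tilde s_j\notin U_j$ and $N_j(t)\ge\kappa^{-1}\log T$ is at most
$$CT\sum_{n\ge\kappa^{-1}\log T}e^{-\kappa n}=O(1).$$
Apart from $O(\log T)$ plays, every play of $j$ is of one of these two kinds. This proves the regret bound.

Finally, let $x_k=k$ and $s\in\mathcal C_j$. If $j<i$, then $r_j\ge r_i$ and monotonicity give $cs_j\ge(c+i-j)s_i$. If $j>i$, then $s_k\le s_j+c^{-1}\sum_{k<l\le j}s_l$ for all $k<j$, and downward induction gives $s_i\le(1+1/c)^{j-i}s_j$. The stated inequalities exclude both cases when $s_i=s_i^*$ and $s_j=s_j^*$. ∎
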